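# Every Objective at Its Own Rate: Stochastic Multi-Objective Optimization without a Common Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing one stochastic convex objective while keeping $m$ others below prescribed levels. Existing primal-dual guarantees measure all objectives in one norm. This can cost a factor $\sqrt m$ even when each objective is easy on its own. We show that this loss is unnecessary. A one-pass algorithm gives every objective the optimal rate of its own class, in its own norm, up to logarithmic factors. The rate is $1/\sqrt T$ for a Lipschitz objective, $1/T^2$ for a smooth objective with exact gradients, and $1/T$ for a strongly convex objective, whatever the other objectives are. A constraint pays in addition only for the noise of its own value at the optimum, and such a term is unavoidable. For arbitrary norms, each Lipschitz objective gets the rate of the best online learner for its norm. On boxes and intersections of ellipsoids, the norms need not be known. All bounds hold with high probability, without uniform convergence or Slater's condition.

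## 1 Introduction

Stochastic optimization of a single convex objective is well understood. One chooses a norm that suits the objective, and its smoothness and curvature in that norm determine the rate [1, 10, 14]. Mahdavi, Yang and Jin [13] studied several objectives by minimizing one and imposing levels on the rest. They obtained the rate $O(1/\sqrt T)$ under a common Euclidean Lipschitz condition, and they asked whether smoothness or strong convexity can improve it.

Different objectives, however, have no reason to share a norm, a degree of smoothness or a curvature. The underlying question is therefore whether they interfere with one another: *can one solution serve each objective as accurately as an algorithm designed for that objective alone?* Under uniform convergence, individual generalization bounds combine by a union bound [21]. For convex Lipschitz functions in high dimension, uniform convergence fails [17]. Learning then depends on a suitable regularizer, and the regularizers of different objectives may be incompatible. Three examples show how this arises.

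**Coupled Learning Tasks.** The decision consists of $M$ predictors, each in a high-dimensional unit ball. We minimize their average risk subject to many constraints, each of which involves at most $k$ predictors. One constraint alone has rate $\sqrt{k/T}$. A common Euclidean analysis gives $\sqrt{M/T}$.

**Neyman–Pearson Classification with Many Groups.** A linear classifier must keep its convex loss below $\gamma_i$ on each group $i$. The features of each group lie in a different ellipsoid, so each group calls for a different preconditioner.

**Investment with Several Risk Measures.** The variance of a portfolio is smooth in a covariance norm. A shortfall constraint is nonsmooth and is naturally measured in $\ell_1$. We would like the shortfall constraint not to slow down the minimization of variance.

We answer the question positively. After $T$ samples, and up to factors logarithmic in $m$, $T$ and the inverse failure probability, our algorithm achieves the following errors simultaneously. Here $R_i$ is the radius of the domain in the geometry of objective $i$.

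| Objective $i$, in its own norm | Error |
|---|---|
| $L_i$-Lipschitz | $L_iR_i/\sqrt T$ |
| $\beta_i$-smooth, with gradient noise $L_i$ | $\beta_iR_i^2/T^2+L_iR_i/\sqrt T$ |
| $L_i$-Lipschitz and $\mu_i$-strongly convex | $L_i^2/(\mu_iT)$ |

These are the optimal first-order rates for a single objective in high dimension [1, 10, 14]. A constraint also pays $\sigma_i/\sqrt T$, where $\sigma_i$ bounds the noise of its value at the optimum. We show that this term cannot be removed. This answers the question of [13] for each objective separately. In the first example, it also reduces the dependence of the sample size on $M$ from linear to polylogarithmic.

The main idea is to give dual weights to the *geometries* as well as to the constraints. When the iterate moves in some geometry, the weight of the corresponding regularizer is multiplied. One inequality keeps all the weights polynomially bounded. Hence the iterates have logarithmic quadratic variation in every geometry at once.

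We now place the result among earlier ones. Methods for stochastic constraints [2, 11, 13, 24, 25] use a common primal norm. Recently, Yu, Lee and Lee [26] removed Slater's condition in the Euclidean setting and obtained fast regret for a strongly convex loss, so those two features are not new here. Fast rates with exact constraint values appear in [2]. For deterministic problems, Zhang and Lan [27] obtain acceleration. Zoll and Grimmer [28] let smoothness and curvature vary across functions, but use one norm and aggregated constants. The methods of [4, 29] adapt to the best of several norms for *one* objective.

The closest antecedent is Sherman's area convexity [18, 8]. It overcomes the $\ell_\infty$ barrier for bilinear games with a regularizer weighted by the dual variables. We borrow the idea of a weighted regularizer, but our weights respond to movement. This lets us treat nonlinear stochastic objectives in arbitrary norms. To our knowledge, the separate guarantees above were not known even for Lipschitz objectives in different Euclidean norms.

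**Outline.** Section 2 states the problem. Section 3 explains what a common geometry loses and what no algorithm can avoid. Section 4 presents the algorithm, the main theorems and their proofs. Section 5 lists open questions.

## 2 Preliminaries

**Notation.** The domain $\mathcal W\subset\mathbb R^d$ is compact and convex, and $[m]=\{1,\dots,m\}$. The dual of a seminorm $\|\cdot\|$ is $\|g\|_*=\sup\{\langle g,v\rangle:\|v\|\le1\}$. We write $\Psi'(w;v)$ for a one-sided directional derivative, and $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds.

**Statement of the Problem.** The tuples $(f_t^0,\dots,f_t^m)$, $t=1,\dots,T$, are i.i.d., with arbitrary dependence inside a tuple. Each function is convex on a neighborhood of $\mathcal W$. Its values and selected subgradients $\nabla f_t^i$ are uniformly bounded on $\mathcal W$. In round $t$ we may evaluate each $f_t^i$ and its subgradient at one point. Put $\bar f_i=\mathbb Ef_t^i$ and $\nabla\bar f_i=\mathbb E\nabla f_t^i$. We assume that the levels $\gamma_i$ are feasible, and we fix

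$$w_*\in\arg\min\{\bar f_0(w):w\in\mathcal W,\ \bar f_i(w)\le\gamma_i\text{ for all }i\in[m]\}.$$

The errors of the output $\hat w_T$ are

$$e_0=\bar f_0(\hat w_T)-\bar f_0(w_*),\qquad e_i=\bar f_i(\hat w_T)-\gamma_i\quad(i\in[m]).$$

The following assumption is in force throughout.

**Assumption 1.** We know numbers $\sigma_i>0$ and $B>0$ such that, almost surely,

$$|f_t^i(w_*)-\bar f_i(w_*)|\le\sigma_i\quad(i\in[m]),\qquad |\langle\nabla f_t^0(y),u-w\rangle|\le B\quad(y,u,w\in\mathcal W).$$

For a deterministic constraint, $\sigma_i$ may be arbitrarily small.

Objective $i$ has its own seminorm $\|\cdot\|_i$, in which $\mathcal W$ has diameter $D_i$. Following [10], we treat smooth and nonsmooth functions together. We call objective $i$ **$(L_i,\beta_i)$-regular** if, for all $u,w\in\mathcal W$ and almost surely,

$$
\begin{gathered}
\bar f_i(u)\le\bar f_i(w)+\langle\nabla\bar f_i(w),u-w\rangle+L_i\|u-w\|_i+\tfrac{\beta_i}2\|u-w\|_i^2,\\
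\|\nabla f_t^i(w)-\nabla\bar f_i(w)\|_{i,*}\le L_i.
\end{gathered}
$$

Subgradients of dual norm at most $L$ give $(2L,0)$-regularity. A $\beta$-smooth objective with exact gradients is $(0,\beta)$-regular.

Geometries enter through potentials. A **potential** is a lower semicontinuous convex function $\Psi:\mathcal W\to[0,1]$, together with a continuous function $\omega:\mathcal W^2\to[0,1]$, such that

$$\Psi(u)\ge\Psi(w)+\Psi'(w;u-w)+\omega(w,u)\qquad(u,w\in\mathcal W).\tag{1}$$

The main example is a continuous $\Psi:\mathcal W\to[0,1]$ that is $R^{-2}$-strongly convex in a seminorm. Strong convexity at a midpoint shows that the diameter is at most $\sqrt8R$. Thus (1) holds with $\omega(w,u)=\|u-w\|^2/(8R^2)$. We call this a **potential of radius $R$** for the seminorm. The Euclidean unit ball has $R^2=1/2$, and the simplex with the $\ell_1$ norm has $R^2=\ln d$.

Besides Hoeffding's lemma and Azuma's inequality, we use two published facts.

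* For independent uniform signs $\epsilon_t$ and vectors $x_t$ in any normed space, $\mathbb E\|\sum_t\epsilon_tx_t\|^2\le2(\mathbb E\|\sum_t\epsilon_tx_t\|)^2$ [12]. In particular, $\mathbb E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$.
* Any test between two equally likely distributions $P,Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$ [23, Theorem 2.2].

## 3 The Standard Reduction and the Limits of Fast Rates

### 3.1 One Geometry for All Objectives

The usual primal-dual analysis passes a weighted sum of gradients to one online learner and applies its regret bound. The following form of the $\ell_\infty$ barrier [14, 18] shows what this costs.

**Proposition 1.** *Let $\mathcal W=[-1,1]^m$ and $\|w\|_i=|w_i|$. Each seminorm has a potential with $R_i^2=1/2$. A potential of radius $R$ for all of them has $R^2\ge m/2$. If $m$ divides $T$, every online learner has worst-case regret at least $\sqrt{mT/2}$ against signed coordinate vectors.*

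*Proof.* For one seminorm, take $\Psi(w)=w_i^2$. For a common potential, start at $0$ and move the coordinates to $\pm1$ one at a time. Strong convexity lets us increase $\Psi$ by at least $1/(2R^2)$ at each step, so $m/(2R^2)\le1$.

For the last claim, present each coordinate vector $T/m$ times with random signs. The learner's expected loss is zero. The best vertex has expected loss at most $-m\sqrt{T/(2m)}$. ∎

Thus a better choice of a fixed mirror map cannot repair this analysis. The same obstruction holds with high-dimensional balls in place of the intervals, where uniform convergence is also unavailable.

### 3.2 Noise in the Constraint Values

One difficulty is intrinsic, since a constraint must be compared with its level. A standard testing argument shows that smoothness and curvature do not help with this comparison.

**Proposition 2.** *Let $m=2k$, $0<\sigma\le1$, $\delta\le1/2$ and $0<\ln(m/(16\delta))\le3T/4$. For every algorithm there is a feasible instance with $\sigma_i=\sigma$ and exact gradients, with every constraint $1$-smooth and $1$-strongly convex in its own seminorm, such that with probability at least $\delta$,*

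$$\max_{i\in[m]}e_i\ge\frac\sigma7\sqrt{\frac{\ln(m/(16\delta))}T}.$$

*Proof.* Let $a=\sqrt{\ln(k/(8\delta))/(3T)}\le1/2$ and $\varepsilon=a\sigma/2$. Draw $\theta$ uniformly from $\{\pm\varepsilon\}^k$, and let $\xi_t^j\in\{\pm\sigma/2\}$ be independent with means $\theta_j$. On $[-1,1]^k$, use the constraints $\frac12w_j^2\pm(w_j-\xi_t^j)$, all with level $\varepsilon^2/2$. The point $\theta$ is feasible. An output with $w_j\theta_j\le0$ violates a constraint by at least $\varepsilon-\varepsilon^2/2\ge\varepsilon/2$.

The divergence between the two laws of $\xi_t^j$ is $a\ln\frac{1+a}{1-a}\le3a^2$. Hence the Bayes error for each sign is at least $\frac14e^{-3a^2T}=2\delta/k$. The coordinates are independent, so some sign is wrong with probability at least $1-(1-2\delta/k)^k\ge\delta$. ∎

## 4 A Primal-Dual Algorithm with Weighted Geometries

The algorithm receives a list of potentials $(\Psi_j,\omega_j)$, $j\in[N]$, typically one for each objective. Let $m,N\ge1$ and $\delta\in(0,1)$, and set

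$$K=\ln\frac{64(m+N)T^3}\delta,\qquad\alpha_t=\frac tT,\qquad\tau_t=\frac2{t+1},\qquad\eta_0=\frac{e^K}{16BT},\qquad\eta_i=\frac1{\sigma_i\sqrt T}.$$

We assume $T\ge4K$, which implies $T\ge64$ and $K\ge8$. Put $\gamma_0=0$, and define the convex penalty

$$\varphi(x)=\frac{1-2K/T}{1-x}\quad(x<1),\qquad\varphi(x)=+\infty\quad(x\ge1).$$

Constraint $i$ carries a weight $p_t^i$ with running maximum $P_t^i$. Potential $j$ carries a weight $\rho_t^j$. Ties between minimizers are broken by a measurable rule.

---

**Algorithm 1: Primal-dual optimization with weighted geometries**

Set $\mathcal L_0=0$, $p_0^i=P_0^i=1$, $\rho_0^j=\rho_1^j=1$ and $\hat w_0=w_0\in\arg\min_{\mathcal W}\sum_j\Psi_j$. For $t=1,\dots,T$:

1. Set $y_t=(1-\tau_t)\hat w_{t-1}+\tau_tw_{t-1}$. For $i=0,\dots,m$, form the model
$$\ell_t^i(w)=\eta_i\alpha_t\big[f_t^i(y_t)+\langle\nabla f_t^i(y_t),w-y_t\rangle-\gamma_i\big].$$
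2. Compute
$$w_t\in\arg\min_{w\in\mathcal W}\ \mathcal L_{t-1}(w)+\ell_t^0(w)+\sum_{i=1}^mp_{t-1}^i\,\varphi(\ell_t^i(w))+\sum_{j=1}^N\rho_t^j\Psi_j(w).$$
3. For $i\in[m]$, set $v_t^i=\ell_t^i(w_t)$, $\lambda_t^i=p_{t-1}^i\varphi'(v_t^i)$ and $q_t^i=p_{t-1}^i\varphi(v_t^i)$. Then set
$$p_t^i=\min\{q_t^i,\ (q_t^i+P_{t-1}^i)/2\},\qquad P_t^i=\max\{P_{t-1}^i,p_t^i\}.$$
4. For $j\in[N]$, set $\rho_{t+1}^j=\rho_t^j\,\big(1+\omega_j(w_{t-1},w_t)/3\big)$.
5. Set $\mathcal L_t=\mathcal L_{t-1}+\ell_t^0+\sum_{i=1}^m\lambda_t^i\ell_t^i$ and $\hat w_t=(1-\tau_t)\hat w_{t-1}+\tau_tw_t$.

Return $\hat w_T$.

---

Several ingredients are classical. The averaging is that of accelerated gradient methods [10, 22], and $\varphi$ is a modified barrier [16]. Step 3 sets aside half of each gain above the previous record, a device from game-theoretic probability [5]. Step 4 resembles the reweighting used to build paths of low crossing number [3].

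To state the results, write

$$s_0=\frac{2B}{T^3},\qquad s_i=\frac{13\sigma_iK}{\sqrt T}\quad(i\in[m]).$$

**Theorem 1.** *With probability at least $1-\delta$, the following holds for all $i\in\{0,\dots,m\}$ simultaneously. If objective $i$ is $(L_i,\beta_i)$-regular and the list contains a potential of radius $R_i$ for $\|\cdot\|_i$, then*

$$e_i\le40L_iR_i\sqrt{\frac KT}+\frac{64\beta_iR_i^2K}{T^2}+s_i.$$

**Remark 1.** The other objectives affect this bound only through their number, inside $K$. The algorithm does not use $L_i$ or $\beta_i$.

We next exploit curvature. Let $S\subseteq\{0,\dots,m\}$ be a set of objectives whose seminorms have the form $\|w\|_i=\|Q_iw\|_2$. Assume that, for known $L_i,\mu_i>0$ and all $u,w\in\mathcal W$,

$$\|\nabla f_t^i(w)\|_{i,*}\le L_i,\qquad f_t^i(u)\ge f_t^i(w)+\langle\nabla f_t^i(w),u-w\rangle+\tfrac{\mu_i}2\|u-w\|_i^2.\tag{2}$$

For $i\in S$, replace the model in Step 1 by

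$$\ell_t^i(w)=\eta_i\alpha_{t-1}\Big[f_t^i(w_{t-1})+\langle\nabla f_t^i(w_{t-1}),w-w_{t-1}\rangle+\tfrac{\mu_i}4\|w-w_{t-1}\|_i^2-\gamma_i\Big].$$

For $i\in S\setminus\{0\}$, also use

$$\eta_i=\min\Big\{\frac1{\sigma_i\sqrt T},\frac{\mu_i}{16L_i^2K}\Big\},\qquad v_t^i=\ell_t^i(w_{t-1}).$$

Then $\lambda_t^i$ is known before Step 2, and we replace the $i$th penalty in that step by $\lambda_t^i\ell_t^i(w)$.

**Theorem 2.** *For the modified algorithm, with probability at least $1-\delta$, the conclusion of Theorem 1 holds for all $i\notin S$, and*

$$e_i\le\frac{200L_i^2K^2}{\mu_iT}+s_i\qquad\text{for all }i\in S.$$

The principle extends to geometries that have no good strongly convex potential. Let $r_i(n)$ be the minimax value of the average regret

$$\frac1n\max_{u\in\mathcal W}\sum_{t=1}^n\langle g_t,u_t-u\rangle$$

in the game where the learner picks $u_t\in\mathcal W$ and then sees $g_t$ with $\|g_t\|_{i,*}\le1$. This is the best guarantee available from any online method in that geometry.

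**Theorem 3.** *Let $n=\lfloor T/K\rfloor$. For every seminorm $\|\cdot\|_i$ there is a potential, depending only on $\mathcal W$, $\|\cdot\|_i$ and $n$, with the following property. With probability at least $1-\delta$, every $(L_i,0)$-regular objective whose potential is in the list satisfies*

$$e_i\le120L_i\,r_i(n)+s_i.$$

On many domains, one fixed list serves all seminorms.

**Theorem 4.** *Suppose $\mathcal W\subseteq\mathcal B=\{w:\|C_jw\|_2\le1,\ j\in[N]\}$, where the $C_j$ are matrices and $\mathcal B$ is bounded. Run Algorithm 1 with*

$$\Psi_j(w)=\|C_jw\|_2^2,\qquad\omega_j(w,u)=\|C_j(u-w)\|_2^2/4.$$

*Then Theorem 1 holds, with $8\ln(2N)R_i^2$ in place of $R_i^2$, for every regular objective whose seminorm admits a potential of radius $R_i$ on $\mathcal B$. Neither that seminorm nor that potential is given to the algorithm.*

For example, let $\mathcal W\subseteq[-1,1]^d$, and suppose that coordinate $k$ of $\nabla f_t^i$ is bounded in absolute value by an unknown number $c_k^i$. Taking $\|w\|_i^2=\sum_kc_k^iw_k^2$ gives $e_i\le\tilde O(\sum_kc_k^i/\sqrt T)+s_i$. Each objective thus gets the worst-case rate that AdaGrad [6] would give it alone.

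**Remark 2 (exact feasibility).** Let $\varepsilon_i$ denote any of the bounds above. As in [13], run the algorithm with the levels $\gamma_i-\varepsilon_i$. Suppose the tightened problem has an optimum $\tilde w_*$ at which Assumption 1 holds. Then, with probability at least $1-\delta$, all original constraints hold exactly and $\bar f_0(\hat w_T)\le\bar f_0(\tilde w_*)+\varepsilon_0$. If the tightened problem has Lagrange multipliers $\tilde\lambda_i$, evaluating its Lagrangian at $w_*$ gives $e_0\le\varepsilon_0+\sum_i\tilde\lambda_i\varepsilon_i$.

### 4.1 Convergence Analysis

We first analyze the weight of one constraint. We then bound all the weights together, and finally convert movement into error.

Write $\Delta_t=w_t-w_{t-1}$. For $i\in[m]$, let $z_t^i=\eta_i\alpha_t(f_t^i(w_*)-\bar f_i(w_*))$. Convexity and feasibility give

$$\ell_t^i(w_*)\le z_t^i,\qquad|z_t^i|\le T^{-1/2},\qquad\mathbb E_{t-1}z_t^i=0.\tag{3}$$

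In particular, the function in Step 2 is finite at $w_*$. It is also lower semicontinuous, so $w_t$ exists and $v_t^i<1$.

**Lemma 1.** *Fix a constraint and omit its index. For any adapted sequence $v_t<1$, the updates of Step 3 satisfy*

$$\sum_{t=1}^T-\ln(1-v_t)\le2\ln P_T+3K.\tag{4}$$

*Moreover, with probability at least $1-Te^{-K}$,*

$$\sum_{t=1}^T\lambda_t(v_t-z_t)\ge P_T/2-2.\tag{5}$$

*Proof.* If $q_t\le P_{t-1}$, then $p_t=q_t$ and $P_t=P_{t-1}$. Otherwise $p_t=P_t=(q_t+P_{t-1})/2\ge\sqrt{q_tP_{t-1}}$. In both cases,

$$q_t=p_t+P_t-P_{t-1},\qquad q_t/p_t\le P_t/P_{t-1}.$$

Hence $\prod_t\varphi(v_t)=p_T\prod_t(q_t/p_t)\le P_T^2$. Since $-T\ln(1-2K/T)\le3K$, this proves (4).

By convexity of $\varphi$, we have $\lambda_t(v_t-z_t)\ge q_t-p_{t-1}\varphi(z_t)$. Put $a_t=p_{t-1}/P_{t-1}\in(0,1]$ and $Y_t=a_t(\varphi(z_t)-1)$. Summing over $t$ gives

$$\sum_t\lambda_t(v_t-z_t)\ge p_T+P_T-2-\sum_tP_{t-1}Y_t.$$

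Since $z_t^2\le1/T$,

$$\varphi(z_t)=\frac{(1-2K/T)(1+z_t)}{1-z_t^2}\le(1-K/T)(1+z_t).$$

The number $a_t$ is determined by the past, so Hoeffding's lemma yields

$$\mathbb E_{t-1}e^{2KY_t}\le\exp\big(2K^2(a_t^2-a_t)/T\big)\le1.$$

By Markov's inequality and a union bound, with probability at least $1-Te^{-K}$ we have $\sum_{t=k}^TY_t\le1/2$ for every $k\in[T]$. The sequence $P_t$ is nondecreasing. Setting $P_{-1}=0$, we conclude that

$$\sum_tP_{t-1}Y_t=\sum_{k=1}^T(P_{k-1}-P_{k-2})\sum_{t=k}^TY_t\le P_T/2.\qquad∎$$

The next statement is the core of the analysis. It uses no regularity of the objectives.

**Proposition 3.** *With probability at least $1-mTe^{-K}$, for all $i\in[m]$ and $j\in[N]$,*

$$\sum_t\omega_j(w_{t-1},w_t)\le4K,\qquad\sum_tv_t^i\le\sum_t-\ln(1-v_t^i)\le5K,\qquad\frac{G_0}{\eta_0}\le\frac B{2T^2},$$

*where $G_0=\sum_t(\ell_t^0(w_t)-\ell_t^0(w_*))$.*

*Proof.* Let $\Phi_t=\mathcal L_t+\sum_j\rho_t^j\Psi_j$ and $\omega_t^j=\omega_j(w_{t-1},w_t)$. At $w_t$, the convex function $\Phi_t$ has the same directional derivatives as the function in Step 2. Therefore $w_t$ minimizes $\Phi_t$ over $\mathcal W$. This also holds for $t=0$.

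The directional derivative of $\Phi_{t-1}$ at $w_{t-1}$ toward $w_t$ is nonnegative. So (1) gives

$$\Phi_{t-1}(w_t)\ge\Phi_{t-1}(w_{t-1})+\sum_j\rho_{t-1}^j\omega_t^j.\tag{6}$$

The potentials are nonnegative and their weights do not decrease, so $\Phi_t\ge\Phi_{t-1}+\ell_t^0+\sum_i\lambda_t^i\ell_t^i$. Evaluate this at $w_t$, apply (6), and sum over $t$. Using $\Phi_0\ge0$ and

$$\Phi_T(w_T)\le\Phi_T(w_*)\le\mathcal L_T(w_*)+\sum_j\rho_T^j,$$

we obtain

$$G_0+\sum_{i=1}^mG_i+\sum_{j=1}^NH_j\le0,\tag{7}$$

where

$$G_i=\sum_t\lambda_t^i\big(\ell_t^i(w_t)-\ell_t^i(w_*)\big),\qquad H_j=\sum_t\rho_{t-1}^j\omega_t^j-\rho_T^j.$$

We bound each term from below. Since $\rho_t^j\le\frac43\rho_{t-1}^j$,

$$\rho_{T+1}^j-1=\tfrac13\sum_t\rho_t^j\omega_t^j\le\tfrac12\sum_t\rho_{t-1}^j\omega_t^j.$$

Thus $H_j\ge\rho_{T+1}^j-2$. Work on the event that (5) holds for every constraint. Then (3) and Assumption 1 give

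$$G_i\ge P_T^i/4-2\quad(i\in[m]),\qquad G_0\ge-2\eta_0BT=-e^K/8.\tag{8}$$

Both bounds have slack, which the proof of Theorem 2 will use. Substituting in (7),

$$G_0+\sum_iP_T^i/4+\sum_j\rho_{T+1}^j\le2(m+N)\le e^K/8.$$

It follows that $P_T^i\le e^K$ and $\rho_{T+1}^j\le e^K$. The first claim now follows from $\ln(1+x/3)\ge x/4$ on $[0,1]$. The second follows from (4). The third follows from $G_0\le2(m+N)$ and the choice of $\eta_0$. ∎

**Lemma 2.** *With probability at least $1-\delta$, Proposition 3 holds and every $(L_i,\beta_i)$-regular objective satisfies*

$$e_i\le\frac{4L_i}T\sum_t\|\Delta_t\|_i+\frac{2\beta_i}{T^2}\sum_t\|\Delta_t\|_i^2+6L_iD_i\sqrt{\frac KT}+s_i.$$

*Proof.* Omit the index $i$. Put $A_t=\sum_{k\le t}\alpha_k=t(t+1)/(2T)$. Then $\tau_t=\alpha_t/A_t$, $\alpha_t^2/A_t\le2/T$ and $\hat w_t-y_t=\tau_t\Delta_t$.

Write $g_t=\nabla f_t(y_t)$ and $\bar g_t=\nabla\bar f(y_t)$. Apply regularity between $y_t$ and $\hat w_t$, and convexity between $y_t$ and $\hat w_{t-1}$. This gives

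$$A_t\bar f(\hat w_t)-A_{t-1}\bar f(\hat w_{t-1})\le\alpha_t\big[\bar f(y_t)+\langle\bar g_t,w_t-y_t\rangle\big]+L\|\Delta_t\|+\frac\beta T\|\Delta_t\|^2.\tag{9}$$

For a constraint, the bracket is at most $f_t(y_t)+\langle g_t,w_t-y_t\rangle+\zeta_t+L\|\Delta_t\|$, where

$$\zeta_t=\bar f(y_t)-f_t(y_t)+\langle\bar g_t-g_t,w_{t-1}-y_t\rangle.$$

This is a martingale difference. Integrating subgradients along segments shows that $\bar f-f_t$ is $L$-Lipschitz on $\mathcal W$. Hence $|\zeta_t|\le\sigma+2LD$. By Azuma's inequality, $\sum_t\alpha_t\zeta_t\le(\sigma+2LD)\sqrt{2TK}$ except with probability $e^{-K}$. Sum (9) and use $\sum_tv_t\le5K$ to get

$$A_Te_i\le5K\sigma\sqrt T+(\sigma+2LD)\sqrt{2TK}+2L\sum_t\|\Delta_t\|+\frac\beta T\sum_t\|\Delta_t\|^2.$$

For $i=0$, the bracket in (9) is at most

$$\bar f(w_*)+\langle\bar g_t,w_t-w_*\rangle\le\bar f(w_*)+\langle g_t,w_t-w_*\rangle+\zeta_t+L\|\Delta_t\|.$$

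Here $\zeta_t=\langle\bar g_t-g_t,w_{t-1}-w_*\rangle$ is a martingale difference bounded by $LD$. The same estimate follows, with its first two terms replaced by $G_0/\eta_0+LD\sqrt{2TK}$.

Divide by $A_T\ge T/2$. The total failure probability is at most $(mT+m+1)e^{-K}\le\delta$. ∎

*Proof of Theorem 1.* Proposition 3 gives $\sum_t\|\Delta_t\|_i^2\le32R_i^2K$. By Cauchy–Schwarz, $\sum_t\|\Delta_t\|_i\le R_i\sqrt{32KT}$. Insert these bounds and $D_i\le\sqrt8R_i$ in Lemma 2, and note that $4\sqrt{32}+6\sqrt8<40$. ∎

*Proof of Theorem 2.* We first verify Proposition 3 for the modified algorithm. Fix $i\in S$ and omit the index. Adding two instances of (2) gives $D\le2L/\mu$. For a constraint, (3) holds with $\alpha_{t-1}$ in the definition of $z_t$. Also $v_t\le\eta(LD+\sigma)\le1/2$, so $\lambda_t\le4P_T$. For $i=0$, put $\lambda_t=1$ and $v_t=\ell_t(w_{t-1})$.

Let $b_t=\alpha_{t-1}\lambda_t$ and $\Lambda_t=\sum_{k\le t}b_k$. The quadratic terms of objective $i$ in $\mathcal L_{t-1}$ add $\frac{\eta\mu}4\Lambda_{t-1}\|\Delta_t\|^2$ to the right side of (6). Include these terms in $G_i$, so that (7) still holds. We have

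$$\lambda_t\ell_t(w_t)+\frac{\eta\mu}4\Lambda_{t-1}\|\Delta_t\|^2\ge\lambda_tv_t-\eta b_tL\|\Delta_t\|+\frac{\eta\mu}4\Lambda_t\|\Delta_t\|^2\ge\lambda_tv_t-\frac{\eta L^2b_t^2}{\mu\Lambda_t},$$

where the last term is read as zero for $t=1$. If $b\ge\max_tb_t$, then

$$\sum_t\frac{b_t^2}{\Lambda_t}\le2b\sum_t\frac{b_t}{b+\Lambda_t}\le2b\ln(1+T)\le bK.$$

Consequently,

$$G_i\ge\sum_t\lambda_t\big(v_t-\ell_t(w_*)\big)-\eta L^2bK/\mu.\tag{10}$$

For a constraint, take $b=4P_T$. The subtracted term is at most $P_T/4$, so (5) gives the first bound in (8). For $i=0$, the second bound in (8) holds because

$$\ell_t(w_t)-\ell_t(w_*)\ge\eta_0\alpha_{t-1}\big[f_t(w_{t-1})-f_t(w_*)+\langle\nabla f_t(w_{t-1}),\Delta_t\rangle\big]\ge-2\eta_0B.$$

Proposition 3 therefore holds, with the enlarged $G_0$ if $0\in S$. Lemma 2 then applies unchanged to every $i\notin S$.

Now take a constraint in $S$. Since $(1-x)e^x\le1$, the nonnegative product $\prod_t(1-v_t)e^{\mathbb E_{t-1}v_t}$ has expectation at most $1$. Except with additional probability $e^{-K}$,

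$$\eta\sum_t\alpha_{t-1}\big(\bar f(w_{t-1})-\gamma\big)=\sum_t\mathbb E_{t-1}v_t\le K-\sum_t\ln(1-v_t)\le6K.$$

Jensen's inequality and $A_{T-1}=(T-1)/2$ give

$$\bar f(\hat w_{T-1})-\gamma\le\frac{12K}{(T-1)\eta}\le s_i+\frac{196L^2K^2}{\mu T}.$$

Passing from $\hat w_{T-1}$ to $\hat w_T$ costs at most $\tau_TLD\le4L^2/(\mu T)$. This proves the bound for constraints.

Finally, suppose $0\in S$. Put $X_t=\alpha_{t-1}(f_t(w_{t-1})-f_t(w_*))$ and $U=\frac\mu4\sum_t\alpha_{t-1}\|w_{t-1}-w_*\|^2$. By (2), Proposition 3, and (10) with $b=1$,

$$\sum_tX_t+U\le\frac B{2T^2}+\frac{L^2K}\mu.$$

We have $|X_t|\le\alpha_{t-1}L\|w_{t-1}-w_*\|$. Hoeffding's lemma with parameter $\mu/(2L^2)$ and Markov's inequality give

$$\sum_t(\mathbb E_{t-1}X_t-X_t)\le U+2L^2K/\mu$$

except with probability $e^{-K}$. Add the last two displays, apply Jensen's inequality, and pass to $\hat w_T$ as before. This yields $e_0\le s_0+7L^2K/(\mu T)$.

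Each objective has used one event of probability $e^{-K}$ beyond Proposition 3. The total failure probability is again at most $\delta$. ∎

The next proof builds a potential from martingales. This method goes back to Pisier [15], and Srebro, Sridharan and Tewari [20] used it for mirror descent. We need a version for a single horizon on a possibly asymmetric domain.

*Proof of Theorem 3.* Omit the index and write $r=r_i(n)$. If $D=0$, Lemma 2 already gives the claim. Otherwise, choose a dual unit vector that attains the diameter, and play it with random signs. This shows $nr\ge\frac D2\sqrt{n/2}$. Hence $r>0$ and $D\le\sqrt{8n}\,r$.

*Short martingales.* All martingales below take finitely many values, in $\mathcal W$. Given such a martingale $M_0,\dots,M_n$, choose $g_t$ with $\|g_t\|_*\le1$ and $\langle g_t,M_t-M_{t-1}\rangle=\|M_t-M_{t-1}\|$. Let the adversary play $-(g_t-\mathbb E_{t-1}g_t)/2$. Every learner has expected loss zero. The comparator $M_n$ has expected loss $-\frac12\mathbb E\sum_t\|M_t-M_{t-1}\|$. Therefore

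$$\mathbb E\sum_{t=1}^n\|M_t-M_{t-1}\|\le2nr.\tag{11}$$

*Long martingales.* Define

$$h(w)=\sup\ \mathbb E\sum_t\big(\|M_t-M_{t-1}\|-8r\big)_+,$$

where the supremum is over martingales of any finite length that start at $w$. We claim that $h\le4nr$.

Cut a martingale into stretches. A stretch ends when the distance from its starting point first exceeds $4r$, or at the terminal time. All steps of a stretch except the last have length at most $8r$. The last has length at most $4r$ plus the displacement of the stretch. So each stretch contributes at most its displacement to the sum.

Group the stretches into blocks of $n$. By optional stopping and (11), the displacements in a block have conditional expected sum at most $2nr$. A further block is needed only if all $n$ displacements exceed $4r$. By Markov's inequality, this has conditional probability at most $1/2$. Thus $h\le2nr(1+\frac12+\frac14+\cdots)=4nr$.

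*The potential.* A martingale at $(1-\theta)w+\theta u$ may first jump to $u$ with probability $\theta$, and to $w$ otherwise. Hence

$$h((1-\theta)w+\theta u)\ge(1-\theta)h(w)+\theta h(u)+\theta\big((1-\theta)\|u-w\|-8r\big)_+.$$

Taking limits shows that the upper semicontinuous envelope $\bar h$ satisfies the same inequality. In particular, $\bar h$ is concave. Letting $\theta\downarrow0$ in the difference quotient shows that

$$\Psi=1-\frac{\bar h}{4nr},\qquad\omega(w,u)=\frac{(\|u-w\|-8r)_+}{4nr}$$

satisfy (1). Both take values in $[0,1]$, since $D\le4nr$.

Proposition 3 now gives $\sum_t\|\Delta_t\|\le8rT+16Knr\le24rT$. Also $D\sqrt{K/T}\le\sqrt8\,r$. Lemma 2 yields $e_i\le(96+6\sqrt8)L_ir+s_i$. ∎

The last proof uses random signs to transfer movement bounds between geometries. Related sign arguments for one objective appear in [7].

*Proof of Theorem 4.* Fix a trajectory on which Lemma 2 holds. Then $\sum_t\|C_j\Delta_t\|_2^2\le16K$ for every $j$. Let $Z=\sum_t\epsilon_t\Delta_t$, with fresh uniform signs. For a standard Gaussian vector $\xi$ and $a=1/(64K)$,

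$$\mathbb Ee^{a\|C_jZ\|_2^2}=\mathbb Ee^{\sqrt{2a}\langle\xi,C_jZ\rangle}\le\mathbb Ee^{a\sum_t\langle\xi,C_j\Delta_t\rangle^2}\le\Big(1-2a\sum_t\|C_j\Delta_t\|_2^2\Big)^{-1/2}\le\sqrt2.$$

By Jensen's inequality, $\mathbb E\max_j\|C_jZ\|_2^2\le64K\ln(2N)$.

Fix an objective, omit its index, and put $V=\sum_t\|\Delta_t\|^2$. Choose $g_t$ with $\|g_t\|_*\le\|\Delta_t\|$ and $\langle g_t,\Delta_t\rangle=\|\Delta_t\|^2$. Let $\Gamma=\sum_t\epsilon_tg_t$, and let $|\Gamma|=\max_{u\in\mathcal B}\langle\Gamma,u\rangle$, which is a norm.

We bound $\mathbb E|\Gamma|$ as in [9]. Let $\Psi$ be the potential of radius $R$ on $\mathcal B$. Put $\Psi^*(x)=\max_{u\in\mathcal B}(\langle x,u\rangle-\Psi(u))$, with maximizer $u_x$. Strong convexity gives

$$\Psi^*(x+g)\le\Psi^*(x)+\langle g,u_x\rangle+R^2\|g\|_*^2/2.$$

For $c>0$, add the terms of $c\Gamma$ one at a time and use $\Psi^*(0)\le0$. This gives

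$$c\,\mathbb E|\Gamma|\le1+\mathbb E\Psi^*(c\Gamma)\le1+c^2R^2V/2.$$

Optimizing over $c$ gives $\mathbb E|\Gamma|\le R\sqrt{2V}$, and so $\mathbb E|\Gamma|^2\le4R^2V$ by [12]. By Cauchy–Schwarz,

$$V=\mathbb E\langle\Gamma,Z\rangle\le\mathbb E\Big[|\Gamma|\max_j\|C_jZ\|_2\Big]\le\sqrt{4R^2V\cdot64K\ln(2N)}.$$

Thus $V\le32K\cdot8\ln(2N)R^2$, and we conclude as in the proof of Theorem 1. ∎

**Remark 3 (the online problem).** Proposition 3 holds for any $\alpha_t\in[0,1]$ fixed in advance and any query points determined by the past. It uses no stochastic property of $f_t^0$. Take $\alpha_t=1$ and play $y_t=w_{t-1}$. Suppose $\|\nabla f_t^i\|_{i,*}\le L_i$, and suppose the list contains potentials of radii $R_i$. Then, with probability at least $1-\delta$,

$$\sum_t\big(f_t^i(y_t)-\gamma_i\big)\le6L_iR_i\sqrt{KT}+5K\sigma_i\sqrt T\qquad(i\in[m]).$$

On the same event, the regret against a fixed feasible $w_*$ satisfying Assumption 1 is at most $6L_0R_0\sqrt{KT}+B/T^2$. The losses $f_t^0$ may be adversarial.

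### 4.2 Implementation Issues

In Algorithm 1 the function $\mathcal L_t$ is affine. The state between rounds therefore consists of $O(d+m+N)$ numbers, and no samples are stored. Step 2 is a convex program that requires no oracle calls. Our rates count samples and oracle rounds, and they assume that this program is solved exactly. The potentials of Theorem 4 are explicit, whereas Theorem 3 asserts only existence.

For Lipschitz objectives, the inner program can often be avoided. Suppose $\|w\|_i=\|Q_iw\|_2\le1$ on $\mathcal W$, the subgradients have dual norm at most $L_i$, and $T\ge K^2$. Set $\mu_i=L_iK/\sqrt T$. Add $\frac{\mu_i}2\|w\|_i^2$ to each objective, and raise each constraint level by $\mu_i/2$.

The original $w_*$ remains feasible, and our proofs use only its feasibility and Assumption 1. The new subgradients have dual norm at most $2L_i$. Theorem 2 with $S=\{0,\dots,m\}$ therefore gives

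$$e_i\le O(L_iK/\sqrt T)+s_i$$

for the original problem. Here the single potential $\Psi=0$, $\omega=0$ suffices, so Step 2 minimizes a convex quadratic. For the coupled learning tasks of Section 1, this amounts to one projection onto a ball for each predictor.

## 5 Conclusion and Open Questions

Convex objectives need not share a geometry, a degree of smoothness or a curvature to be optimized together. In each of the classes considered here, an objective keeps its own rate up to logarithmic factors. A constraint pays in addition for the noise of its value at the optimum. All of these upper bounds follow from one sequence of iterates that is stable in every listed geometry at once.

Two questions remain. First, our noise term has a factor $K$, while Proposition 2 gives $\sqrt{\ln(m/\delta)}$, so the logarithmic factors may not be optimal. Second, we have treated only polynomial rates. A single deterministic objective can be minimized at a linear rate if it is both smooth and strongly convex, or if it depends on few variables. We do not know whether these rates also survive in the presence of many other objectives at a polylogarithmic cost.
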